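# Efficient Change Point Inference for Nonstationary Time Series: Resolution Limits, Instability Tests and Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much power is attainable against changes in the mean of a time series whose noise may vary arbitrarily over time. Call a test efficient at resolution $L$ if it matches the Gaussian likelihood ratio test that knows the noise variance accumulated over each block of $L$ observations. Under geometric physical dependence, a test can keep its level and be efficient at resolution $L$ if and only if $L/\log n\to\infty$. Below this threshold the variances may still be consistently estimable, yet every test that fully exploits them has worst-case size one. The upper and lower bounds match locally around individual noise sequences, without any smoothness. Under absolute regularity of polynomial order $\gamma$ with $q$ moments, the threshold is $n^{q/\{2\gamma(q-1)\}}$. The efficient procedure reduces the data to Brownian motion with drift on an estimable clock. It yields a CUSUM test with a Kolmogorov limit, and asymptotically exact confidence sets for change points without local stationarity, even when the mean and variance break together.

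## 1 Introduction

Tests for a change in the mean are routinely applied to series whose variance and serial dependence also change. Such changes in the noise are usually treated as an obstacle to calibration. They are also a source of information, since a quiet period says more about the mean than a turbulent one. This paper determines how much of that information can be used.

Consider the model
$$X_i=\mu_i+\varepsilon_i,\qquad i=1,\dots,n,$$
with a piecewise constant mean and centered errors. As in Cai and Zhou (2026), the mechanism generating $\varepsilon_i$ may change in any way with $i$, subject to moment, weak dependence and nondegeneracy conditions. A test is *valid* if it keeps its asymptotic level under all such errors.

Earlier work falls into three groups. The first calibrates statistics built from unweighted partial sums. It includes the bootstrap of Zhou (2013), the Gaussian approximations of Mies and Steland (2023) and Bonnerjee, Karmakar and Wu (2024), the multiscale tests of Köhne and Mies (2025), and the self-normalization of Heinrichs and Mies (2026). Cai and Zhou (2026) combine a bootstrap with binary segmentation in their BARBS procedure. These results concern validity and rates, and leave efficiency open. The confidence intervals of Cai and Zhou also require local stationarity, and undercover in their simulations when the mean and variance break together.

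The second group weights observations by estimated inverse variances. The idea goes back to Carroll (1982) and Robinson (1987). It was developed for time-varying volatility by Xu and Phillips (2008) and Boswijk and Zu (2018), and for break dates by Harris, Kew and Taylor (2020). The time series results rely on a model for the dependence and on a regular volatility profile.

The third group studies the limits of robust testing. Müller (2011) derives efficiency bounds for tests that must be valid whenever a given weak convergence holds. Preinerstorfer and Pötscher (2016) show that common autocorrelation robust tests can have size one. These results do not say which features of an arbitrarily nonstationary noise a valid test can exploit.

The potential gain is large. In one simulation design of Cai and Zhou, the errors are independent with variance $100$ in the first quarter of the sample and $1$ afterwards. For a jump $\Delta$ at $n/2$, the unweighted CUSUM contrast has squared signal-to-noise ratio $n\Delta^2/103$. The optimally weighted contrast has about $0.168\,n\Delta^2$, which is seventeen times larger.

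We show that there is a sharp resolution limit.

1. A valid test can exploit the variance profile at resolution $L$ if and only if $L/\log n\to\infty$ (Theorem 3.1). For Gaussian errors, the power of an oracle knowing the whole covariance matrix is attainable if and only if the number of breaks in the noise is $o(n/\log n)$ (Corollary 3.2).
2. The upper and lower bounds are described by the same Gaussian experiment (Theorems 3.2 and 3.3). This gives an exact local efficiency bound for non-Gaussian, dependent and nonsmooth noise (Corollary 3.1).
3. Under polynomial mixing, the resolution limit is an explicit power of $n$ (Theorem 3.4).
4. The same weights give asymptotically exact confidence sets for change points under arbitrary nonstationarity (Theorem 4.1).

The obstruction is not a difficulty in estimating variances. Weights computed from nearby observations can be correlated with the noise at order $n^{-1/2}$, and such a correlation imitates a local change in the mean. Geometric decay permits it at lags up to order $\log n$.

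Several ingredients are classical: sample splitting (Bickel, 1982), tilting under moment restrictions (Chamberlain, 1987), contamination by rare events (Bahadur and Savage, 1956), and likelihood ratio sets for change points (Siegmund, 1988). The key new step writes a tilted mixture of noise laws, whose dependence range diverges, as an exact mixture of weakly dependent laws with a prescribed mean.

Section 2 describes the procedure, Section 3 gives the efficiency theory, and Section 4 treats change point locations. Section 5 concludes. All proofs are in the Supplementary Materials below.

## 2 Methodology

### 2.1 Preliminary

Write $\|\cdot\|_q$ for the $\mathcal L_q$ norm, $\Phi$ for the standard normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $W$ for Brownian motion. Step functions are left-continuous with finitely many jumps.

Let $\varepsilon_i=\mathcal G_i(\dots,e_{i-1},e_i)$ with i.i.d. innovations $e_i$. The physical dependence measure of Wu (2005) is $\delta_{k,q}=\max_i\|\varepsilon_i-\varepsilon_i^{(k)}\|_q$, where $\varepsilon_i^{(k)}$ is obtained by replacing $e_{i-k}$ with an independent copy.

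For an integer $L$, partition $\{1,\dots,n\}$ into consecutive *$L$-groups* of length $L$, the last one absorbing the remainder. If $i$ belongs to the group $G$, define
$$v_L(i)=\frac1{|G|}\operatorname{Var}\Big(\sum_{j\in G}\varepsilon_j\Big).$$

Fix a nonconstant step function $g$ on $(0,1]$. We test the hypothesis $H_0$ of a constant mean against
$$\mu_i=c_n+t\,n^{-1/2}g(i/n),\qquad t>0,\tag{2.1}$$
where $c_n$ is unknown. Put
$$\mathcal E_L=\min_{c\in\mathbb R}\frac1n\sum_{i=1}^n\frac{\{g(i/n)-c\}^2}{v_L(i)},\qquad \pi_L(t)=\Phi\big(t\sqrt{\mathcal E_L}-z_\alpha\big).$$
Thus $\pi_L(t)$ is the Neyman–Pearson power for independent Gaussian errors with known variances $v_L(i)$.

### 2.2 Guarded weights

Given $L$, set
$$m=\lceil (L\log n)^{1/2}\rceil,\qquad K=\lceil (L/m)^{1/2}\rceil,\qquad \kappa=\min(K^{1/8},\log n).$$

**Algorithm 1.**

1. Cut each $L$-group from the left into cells of length $2m$, leaving fewer than $2m$ indices over. For the cell $\{j-m+1,\dots,j+m\}$, compute the block difference used in the BARBS bootstrap,
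$$Y_j=(2m)^{-1/2}\Big(\sum_{i=j-m+1}^{j}X_i-\sum_{i=j+1}^{j+m}X_i\Big).$$
2. Independently in each group $G$, draw $K$ *training cells* uniformly with replacement. Let $\hat v_G$ be the average of their $Y_j^2$.
3. Discard every index within distance $m$ of a training cell, including the cell itself, and give it weight $w_i=0$. Give each remaining $i\in G$ the weight $w_i=\min(1/\hat v_G,\kappa)$.

Random sampling makes $\hat v_G$ consistent however the variance behaves inside $G$. The discarded margins separate the weights from the observations that they multiply.

### 2.3 The testing procedure

Let $\bar X_w$ and $\bar g_w$ be the $w$-weighted averages of $X_i$ and $g(i/n)$. The directed statistic and the omnibus CUSUM statistic are
$$Z_n=\frac{\sum_i w_i\{g(i/n)-\bar g_w\}X_i}{\big[\sum_i w_i\{g(i/n)-\bar g_w\}^2\big]^{1/2}},\qquad
T_n=\frac{\max_k\big|\sum_{i\le k}w_i(X_i-\bar X_w)\big|}{(\sum_i w_i)^{1/2}}.$$
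Neither requires a bootstrap.

## 3 Theoretical results

Fix $q\ge4$. Let $\mathcal C_n(B,\chi)$, for $B\ge1$ and $\chi\in(0,1)$, be the class of centered error laws satisfying the following conditions.

- **(A1)** (Moments and dependence) $\max_i\|\varepsilon_i\|_q\le B$ and $\delta_{k,q}\le B\chi^k$ for all $k\ge 0$.
- **(A2)** (Nondegeneracy) $\operatorname{Var}(\sum_{i\in J}\varepsilon_i)\ge |J|/B-B$ for every interval $J$.

These are the noise conditions of Cai and Zhou (2026), with their nondegeneracy condition in quantitative form. They keep $v_L$ bounded away from zero and infinity when $L\to\infty$.

A sequence of error laws is *admissible* if it eventually lies in $\mathcal C_n(B,\chi)$ for some fixed $(B,\chi)$. A possibly randomized test $\varphi_n$ is *valid* if $\limsup \mathbb E\varphi_n\le\alpha$ for all constant means and all admissible noise. It is *efficient at resolution $L$* if its power at (2.1) is at least $\pi_L(t)-o(1)$ for all $t>0$, all $c_n$ and all admissible noise.

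**Theorem 3.1.** *Let $L\to\infty$ and $L=o(n)$.*

*(a) If $L/\log n\to\infty$, then $\mathbb P(Z_n>z_\alpha)=\pi_L(t)+o(1)$ under (2.1), for every $t\ge0$ and every admissible noise. This test is therefore valid and efficient at resolution $L$.*

*(b) If $\liminf L/\log n<\infty$, no valid test is efficient at resolution $L$. More strongly, suppose a test has power at least $\pi_L(t)-o(1)$ for every $t>0$ whenever the errors are independent Gaussian with variances in $\{1,9\}$. Then for each $\epsilon>0$ there are an admissible noise and a constant mean under which $\limsup\mathbb E\varphi_n\ge1-\epsilon$.*

**Remark 1.** If validity is required only when $\varepsilon_i$ depends on a bounded number of innovations, the proof of (a) works for every $L\to\infty$, with $m=\lceil\sqrt L\rceil$. The variances in (b) can thus be estimated well enough. The failure is caused by the geometrically decaying dependence that (A1) allows under the null.

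The next two theorems cover both testing and dating. Consider a window $(a,a+N]\subset(0,n]$, with $a$ and $N$ depending on $n$. For any step function $g$, let $h_i^g=N^{-1/2}g\{(i-a)/N\}$ in the window and $h^g_i=0$ outside it. Define the *information clock*
$$A_{n,L}(u)=\frac1N\sum_{a<i\le a+uN}\frac1{v_L(i)},\qquad 0\le u\le1.$$
Every subsequence has a further subsequence along which $A_{n,L}$ converges uniformly to an increasing bi-Lipschitz function $A$. To such a limit we attach the Gaussian experiment
$$Y(u)=\int_0^u g\,dA+W\{A(u)\}.\tag{3.1}$$

**Theorem 3.2.** *Let the noise be admissible, $L/\log n\to\infty$, $L=o(N)$ and $A_{n,L}\to A$. Suppose $\mu_i=c_n+h_i^g$ within distance $2L$ of the window. Then, as processes in $u$,*
$$\Big(\frac1N\sum_{a<i\le a+uN}w_i,\ \frac1{\sqrt N}\sum_{a<i\le a+uN}w_i(X_i-c_n)\Big)\Rightarrow\big(A(u),Y(u)\big).$$
*In particular, if $L/\log n\to\infty$ and $L=o(n)$, then under $H_0$ and every admissible noise, $T_n$ converges in law to the supremum of the absolute Brownian bridge.*

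A lower bound at a single noise law cannot capture the cost of not knowing it, because a test may guess its variance profile. We therefore average over local rearrangements.

Write an $\ell$-group as $\{b+1,\dots,b+s\}$ and choose $u\in\{0,\dots,s-1\}$. Fill the group with a copy of $(\varepsilon_{b+u+1},\dots,\varepsilon_{b+s})$, followed by a copy of $(\varepsilon_{b+1},\dots,\varepsilon_{b+u})$. Do this in every group, taking all pieces independent. We call the result a *rearrangement at scale $\ell$*. It preserves the marginal laws and the dynamics within each piece. Averages over rearrangements use independent uniform choices of $u$.

**Theorem 3.3.** *Let the noise be admissible, $\ell\to\infty$, $\ell=O(\log N)$ and $A_{n,\ell}\to A$. Suppose its covariance matrix has eigenvalues at least $\ell^{-1/2}$. Let $\mu^0$ be any mean vector. There is a pair $(B',\chi')$ such that, for every step function $g$ and all large $n$, there is a law $Q_n^g$ of the data with these properties.*

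*(a) $Q_n^g$ is a mixture of laws with mean exactly $\mu^0+h^g$ and noise in $\mathcal C_n(B',\chi')$. In every component, $v_\ell$ is within $o(1)$ of its original value, uniformly in $i$.*

*(b) $Q_n^0$ is the law with mean $\mu^0$, averaged over the rearrangements at scale $\ell$.*

*(c) Under $Q_n^0$,*
$$\log\frac{dQ_n^g}{dQ_n^0}=\xi_n(g)-\frac12\int g^2dA+o_P(1),$$
*where the $\xi_n(g)$ are jointly asymptotically centered normal with covariances $\int g\tilde g\,dA$.*

Hence the experiments $(Q_n^g)$ converge to (3.1), and risk lower bounds for that experiment transfer by Le Cam's theory (van der Vaart, 1998, Chapter 9). The eigenvalue condition can always be enforced by adding independent Gaussian noise of vanishing variance $\ell^{-1/2}$.

We now return to the testing problem (2.1), with $t=1$ and $c_n=0$. Let $\bar\pi_{n,\ell}(\varphi)$ be the power of $\varphi$ averaged over the rearrangements at scale $\ell$.

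**Corollary 3.1.** *Let the noise be admissible, with covariance eigenvalues at least $(\log n)^{-1/2}$. Put $\ell_r=r\lceil\log n\rceil$. Suppose $\mathcal E^{(r)}=\lim_n\mathcal E_{\ell_r}$ exists for each integer $r\ge1$, and let $\mathcal E^*=\inf_r\mathcal E^{(r)}$. Then*
$$\max_{\varphi\ \mathrm{valid}}\ \inf_{r\ge1}\ \liminf_{n\to\infty}\ \bar\pi_{n,\ell_r}(\varphi)=\Phi\big(\sqrt{\mathcal E^*}-z_\alpha\big).$$
*The test based on $Z_n$ attains the maximum when $L=r_n\lceil\log n\rceil$ and $r_n\to\infty$ sufficiently slowly.*

The limits $\mathcal E^{(r)}$ always exist along a subsequence. The bound depends only on variances of block sums. In this local sense, a valid test gains nothing from the shape of the error distribution or from short-lived conditional volatility.

For $d_n\ge1$, call an admissible Gaussian noise *$d_n$-regular* if its covariance eigenvalues are bounded away from zero and there are numbers $s_i$, bounded away from zero and infinity, such that
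$$\sum_i|s_{i+1}-s_i|+\sum_i\Big|\sum_j\operatorname{Cov}(\varepsilon_i,\varepsilon_j)-s_i\Big|=O(d_n).$$
The basic example is a piecewise stationary process with $d_n$ breaks, where $s_i$ is the local long-run variance.

**Corollary 3.2.** *There is a valid test that, for every $d_n$-regular noise, asymptotically matches the most powerful level-$\alpha$ test of $H_0$ against (2.1) with known covariance matrix, if and only if $d_n=o(n/\log n)$.*

Stronger dependence makes the resolution limit coarser. Let $\beta(k)$ be the supremum over $j$ of the absolute regularity coefficient between $(\varepsilon_i)_{i\le j}$ and $(\varepsilon_i)_{i\ge j+k}$. Consider the following replacement for (A1).

- **(A1′)** $\max_i\|\varepsilon_i\|_q\le B$ and $\beta(k)\le Bk^{-\gamma}$, where $q>4$ and $\gamma>2q/(q-4)$ are fixed.

**Theorem 3.4.** *Define admissibility by (A1′) and (A2), and put*
$$\ell^*=n^{q/\{2\gamma(q-1)\}}.$$
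*For $L\to\infty$ with $L=o(n)$, a valid test that is efficient at resolution $L$ exists if and only if $L/\ell^*\to\infty$. In that case $Z_n$, computed with $m=\lceil(L\ell^*)^{1/2}\rceil$, gives such a test. Otherwise every test efficient at resolution $L$ has worst-case size one, in the sense of Theorem 3.1(b).*

The scale $\ell^*$ is the lag at which the covariance bound $\beta(k)^{1-1/q}$ reaches $n^{-1/2}$.

## 4 Refined Estimators and Confidence Intervals

We work again under (A1)–(A2). Let $k^*$ be a change point at which the mean moves from $\mu_-$ to $\mu_+$, and put $\Delta=\mu_+-\mu_-$. Let $D\ni k^*$ be a deterministic interval at distance at least $2L$ from all other change points. Suppose a first stage supplies the following.

- **(A3)** Estimators $\hat\mu_\pm=\mu_\pm+o_P(|\Delta|)$, and a search interval $\hat J$ such that $\mathbb P(\hat J\subset D)\to1$ and $\Delta^2\operatorname{dist}(k^*,\mathbb Z\setminus\hat J)\to\infty$ in probability.

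For example, take finitely many changes of comparable size, spaced at order $n$, with $n\Delta^2\to\infty$. Then the segment means and segment midpoints of any consistent segmentation satisfy (A3).

For $k\in\hat J$, define
$$\Lambda(k)=(\hat\mu_+-\hat\mu_-)\sum_{i\le k}w_i\Big(\frac{\hat\mu_++\hat\mu_-}2-X_i\Big).$$
Let $\tilde k$ be its smallest maximizer, and set
$$\hat C=\big\{k\in\hat J:\ \Lambda(\tilde k)-\Lambda(k)\le-\log(1-\sqrt{1-\alpha})\big\}.$$
Write $I(k)=\sum_{i\le k}1/v_L(i)$.

**Theorem 4.1.** *Suppose the noise is admissible, (A3) holds, $L/\log n\to\infty$ and $L\Delta^2\to0$. Then, with $W$ a two-sided Brownian motion,*
$$\Delta^2\{I(\tilde k)-I(k^*)\}\Rightarrow\operatorname*{arg\,max}_{x\in\mathbb R}\{W(x)-|x|/2\}.$$
*Moreover, $\mathbb P(k^*\in\hat C)\to1-\alpha$ and $\operatorname{diam}\hat C=O_P(\Delta^{-2})$.*

The variance may jump at $k^*$, or oscillate on the scale $\Delta^{-2}$ of the estimation error. The limit is pivotal in all these cases because the error is measured on the information clock. When the clocks in Theorems 3.2 and 3.3 have the same limit, $\tilde k$ and $\hat C$ behave asymptotically as the maximum likelihood estimator and likelihood ratio set of the limit experiment.

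## 5 Concluding remark

Under geometric dependence, a valid test can use variation in the noise on scales longer than $\log n$, and cannot use variation on shorter scales. The results are asymptotic, and we have not studied the choice of $L$ in finite samples. Theorem 4.1 needs $\Delta^2\log n\to0$, so it does not cover fixed jumps. The exact resolution limit under polynomially decaying physical dependence, as opposed to absolute regularity, remains open.

## Supplementary Materials

Constants $c,C>0$ do not depend on $n$. Put $\bar w_i=1/v_L(i)$. The *design* is the random choice of training cells.

### S.1 The weights

Let $\mathcal P_j$ be the martingale projection associated with $e_j$, so that $\|\mathcal P_{i-k}\varepsilon_i\|_q\le\delta_{k,q}$ (Wu, 2005). Apply the Doob and Burkholder inequalities to $\sum_i a_i\mathcal P_{i-k}\varepsilon_i$ and sum over $k$. Together with the orthogonality of projections, this gives, for deterministic $a_i$,
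$$\Big\|\max_k\Big|\sum_{i\le k}a_i\varepsilon_i\Big|\Big\|_4\le C\Big(\sum_i a_i^2\Big)^{1/2},\qquad|\operatorname{Cov}(\varepsilon_i,\varepsilon_j)|\le C\chi^{|i-j|}.\tag{S.1}$$
Consequently,
$$\max_k\sum_{i\le k<j}|\operatorname{Cov}(\varepsilon_i,\varepsilon_j)|\le C.\tag{S.2}$$
So if a sum with bounded coefficients is cut into $r$ consecutive pieces, its variance is the sum of their variances up to $O(r)$.

The variables $\eta_i=\mathbb E(\varepsilon_i\mid e_{i-m},\dots,e_i)$ obey the same bounds, and $\|\varepsilon_i-\eta_i\|_4\le C\chi^m$.

**Lemma S.1.** *Let $L/\log n\to\infty$. Suppose $\mu$ oscillates by at most $\vartheta_n$ on each group meeting an interval $D$, where $m\vartheta_n^2\to0$. There is $\rho_n\to0$ such that, for all $i\in D$ and all intervals $J\subset D$:*

*(a) $\|w_i-\bar w_i\|_4\le\rho_n$;*

*(b) $\big\|\max_k|\sum_{i\in J,\,i\le k}(w_i-\bar w_i)\varepsilon_i|\big\|_2\le\rho_n|J|^{1/2}$;*

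*(c) $\mathbb P\big(\sum_{i\in J}|w_i-\bar w_i|>\rho_n|J|\big)\le L/|J|$.*

*Proof.* The weights are bounded by $\kappa$ and are $\kappa^2$-Lipschitz in $\hat v_G$. Since $m/\log n\to\infty$, replacing $\varepsilon$ by $\eta$ everywhere causes errors smaller than any power of $1/n$. We make this replacement. It is the only use of $m/\log n\to\infty$.

(a) Fix a group $G$ and write $v$ for the value of $v_L$ on it. It has $M\asymp K^2$ cells. The mean contributes at most $\sqrt m\,\vartheta_n$ to each $Y_j$. Applying (S.2) to the half cells gives
$$\mathbb E\hat v_G=v+O(1/m+m/L+m\vartheta_n^2)=v+o(1).$$
The $Y_j$ are 1-dependent across cells and have bounded fourth moments. Conditioning on the data therefore gives $\operatorname{Var}(\hat v_G)\le C(1/K+1/M)\le C/K$. Splitting according to whether $\hat v_G<v/2$,
$$\mathbb E|\min(1/\hat v_G,\kappa)-1/v|^4\le C\kappa^4/K+C\,\mathbb E(\hat v_G-v)^2\to0.\tag{S.3}$$
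An index is within distance $m$ of at most three cells. It is thus discarded with probability $O(K/M)=o(1)$, which proves (a).

(b) Given the design, the $\eta_i$ at retained indices and those in training cells depend on disjoint sets of innovations. Condition on the design and the training observations, and apply (S.1) to the retained indices. For discarded indices the coefficient is $-\bar w_i$, so we apply (S.1) given the design alone. Both terms are at most $C\{\sum_{i\in J}\mathbb E(w_i-\bar w_i)^2\}^{1/2}$, and (a) applies.

(c) The contributions of the groups to the sum are 2-dependent. By (a), the sum has mean at most $\rho_n|J|$ and variance at most $C\rho_n^2L|J|$. Apply Chebyshev's inequality and enlarge $\rho_n$. ∎

**Lemma S.2.** *Let $L/\log n\to\infty$, $L=o(N)$ and $A_{n,L}\to A$. Suppose $\mu$ oscillates by $O(N^{-1/2})$ within distance $2L$ of the window. Then*
$$\frac1N\sum_{a<i\le a+N}|w_i-\bar w_i|\to0\ \text{ in probability},\qquad \frac1{\sqrt N}\sum_{a<i\le a+uN}w_i\varepsilon_i\Rightarrow W\{A(u)\}.$$

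*Proof.* Lemma S.1 gives the first assertion and allows us to replace $w$ by $\bar w$ in the second. Cutting at group boundaries and using (S.2),
$$\operatorname{Var}\Big(\sum_{a<i\le a+uN}\bar w_i\varepsilon_i\Big)=NA_{n,L}(u)+O(N/L+L).$$
Disjoint increments have covariance $O(1)$.

For the finite-dimensional laws, use blocks of length $\lceil N^{3/4}\rceil$ separated by gaps of length $\lceil N^{1/2}\rceil$. The gaps are negligible by (S.1). Conditioning each $\varepsilon_i$ on its last $\lceil N^{1/2}\rceil$ innovations makes the blocks independent, with negligible error. Lyapunov's condition follows from (S.1).

Finally, the normalized increment over an interval $J$ has fourth moment at most $C(|J|/N)^2$, which gives tightness. ∎

### S.2 Proofs of Theorems 3.2 and 3.1(a)

Write $X_i-c_n=h_i^g+\varepsilon_i$. Lemma S.2 gives the limits of the clock and of the noise term. It also shows that the drift $N^{-1/2}\sum_{a<i\le a+uN}w_ih_i^g$ converges uniformly to $\int_0^ug\,dA$. This proves the process convergence.

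Now take $a=0$ and $N=n$, and pass to a subsequence with $A_{n,L}\to A$. Under $H_0$, the limit of $T_n$ is
$$A(1)^{-1/2}\sup_u\Big|W\{A(u)\}-\frac{A(u)}{A(1)}W\{A(1)\}\Big|.$$
This has the Kolmogorov law for every $A$, so the full sequence converges.

The statistic $Z_n$ is unchanged by adding a constant to the data. It is a continuous function of finitely many values of the two processes. Let $\bar g_A=\int g\,dA/A(1)$ and $\mathcal E=\int(g-\bar g_A)^2dA=\lim\mathcal E_L$. Under (2.1),
$$Z_n\Rightarrow\mathcal E^{-1/2}\int(g-\bar g_A)\,\{tg\,dA+d(W\circ A)\}\sim N(t\sqrt{\mathcal E},1).$$
Every subsequence has such a further subsequence, so Theorem 3.1(a) follows. ∎

### S.3 Proof of Theorem 3.3

**Step 1: rearrangements are admissible.** Let each new innovation carry an infinite supply of independent random variables. To generate a piece, draw the entire past of its first element from the new innovation at its first position. Then draw one original innovation at each later position. Replacing a new innovation at lag $k$ changes only original innovations at lags at least $k$. The new dependence measure is therefore at most $C\chi^k$.

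An interval $J$ meets at most $2|J|/\ell+4$ independent pieces. Its sum has variance at least $|J|/B-B(2|J|/\ell+4)$, which gives (A2) with new constants.

**Step 2: a bounded tilt with an exact mean.** Fix a group, of length $s\in[\ell,2\ell)$. Let $P_u$ be the law of its rearranged noise vector $Z\in\mathbb R^s$. Let $\bar P$ be the average of the $P_u$, and $\Sigma$ the covariance matrix under $\bar P$. Under each $P_u$ the covariance matrix is block diagonal, with principal submatrices of the original one as blocks. Hence $\Sigma\succeq\ell^{-1/2}I$.

Clip each coordinate of $Z$ to $[-N^{1/8},N^{1/8}]$, center under $\bar P$, and call the result $\tilde Z$. The fourth moment bound gives $\|\tilde Z_i-Z_i\|_2\le CN^{-1/8}$. So both $\Gamma=\mathbb E_{\bar P}(Z\tilde Z^\top)$ and $\operatorname{Cov}_{\bar P}(\tilde Z)$ are within $C\ell N^{-1/8}$ of $\Sigma$ in operator norm. In particular, $\|\Gamma^{-1}\|\le2\sqrt\ell$ for large $n$.

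Let $h$ be the restriction of $h^g$ to the group, and define
$$f^g=\tilde Z^\top\Gamma^{-1}h,\qquad p=N^{-1/4}.$$
Then, for large $n$,
$$\mathbb E_{\bar P}f^g=0,\qquad\mathbb E_{\bar P}(Zf^g)=h,\qquad|f^g|\le C\ell^{3/2}N^{-3/8}\le p/2.$$
Let $Q_n^g$ be the law of $\mu^0+Z$ when the groups are independent with laws $(1+f^g)\bar P$. Property (b) is immediate.

**Step 3: the mixture representation.** The measure $R=(1+f^g/p)\bar P$ is a probability law. Its density with respect to $\bar P$ is at most $3/2$, and its mean is $h/p$. Define
$$Q_u=(1-p)P_u+pR.$$
Each $Q_u$ has mean exactly $h$, and the average of the $Q_u$ is exactly $(1+f^g)\bar P$. Thus $Q_n^g$ is a mixture of products of laws $Q_u$. We check that the centered noise of each product is admissible.

To generate it, add two items to the innovation at the first position of each group: a Bernoulli($p$) flag and a vector with law $R$. Use that vector when the flag equals one, and the rearranged noise otherwise. The coordinates under $R$ have bounded $q$th moments. By Step 1, the dependence measure vanishes for $k\ge2\ell$, and otherwise is at most
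$$C\chi^k+Cp^{1/q}.$$
Choose $C_0$ with $\ell\le C_0\log N$. For $k<2\ell$,
$$p^{1/q}=N^{-1/(4q)}\le\exp\{-k/(8qC_0)\}.$$
This proves (A1), with constants independent of $g$ once $n$ is large.

The variance of any sum under $Q_u$ is at least $1-p$ times its variance under $P_u$, so (A2) holds. Finally, by (S.2), the group sum has variance $sv_\ell+O(1+p\ell+\ell^2/N)$ under $Q_u$. This proves (a).

**Step 4: the information.** Let $v$ be the value of $v_\ell$ on the group. Under $P_u$, the covariance of a coordinate with the group sum equals its covariance with the original group sum, minus its covariance with the other piece. Averaging over $u$ turns the first term into $v$ at every position. By (S.2), the second term has bounded sum of absolute values over the positions. Therefore
$$\Sigma\mathbf 1=v\mathbf 1+r,\qquad\sum_i|r_i|\le C.$$
Substituting $\mathbf 1=(\Sigma\mathbf 1-r)/v$ gives
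$$\mathbf 1^\top\Sigma^{-1}\mathbf 1=\frac sv-\frac{\mathbf 1^\top r}{v^2}+\frac{r^\top\Sigma^{-1}r}{v^2}=\frac sv+O(\sqrt\ell).$$

For step functions $g,\tilde g$ with restrictions $h,\tilde h$, Step 2 gives
$$\mathbb E_{\bar P}(f^gf^{\tilde g})=h^\top\Sigma^{-1}\tilde h+O\big(\ell^2N^{-1/8}|h|\,|\tilde h|\big),$$
where $|\cdot|$ is the Euclidean norm. Both vectors are constant on all but finitely many groups. Each exceptional group contributes $O(\ell^{3/2}/N)$. Summing over the groups $G$,
$$\sum_G\mathbb E(f_G^gf_G^{\tilde g})=\sum_i\frac{h_i^gh_i^{\tilde g}}{v_\ell(i)}+o(1)\to\int g\tilde g\,dA.$$

Under $Q_n^0$ the $f_G^g$ are independent, centered and uniformly $o(1)$. The Lindeberg theorem applies to $\xi_n(g)=\sum_Gf_G^g$, and $\sum_G(f_G^g)^2\to\int g^2dA$ in probability. Expanding $\sum_G\log(1+f_G^g)$ proves (c). ∎

### S.4 Proofs of Theorem 3.1(b) and the corollaries

We use the following consequence of the Neyman–Pearson lemma. If $\log(dQ'/dQ)\Rightarrow N(-d^2/2,d^2)$ under $Q$, then every test satisfies
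$$\mathbb E_{Q'}\varphi\ge\Phi\{\Phi^{-1}(\mathbb E_Q\varphi)-d\}-o(1).\tag{S.4}$$
A statement holding along all admissible sequences holds uniformly over each $\mathcal C_n(B,\chi)$, as one sees by choosing a nearly worst law for each $n$. It therefore holds for mixtures over such a class.

Apply Theorem 3.3 with $N=n$, base mean $\mu^0=th^g$ and perturbation $t(\bar g_A-g)$, passing to subsequences as needed. The perturbed law is a mixture of null laws. The unperturbed law is the alternative averaged over rearrangements. Here $d^2=t^2\lim\mathcal E_\ell$. If that averaged power is $\bar\pi$, then (S.4) gives
$$\sup_{H_0,\ \mathcal C_n(B',\chi')}\mathbb E\varphi\ \ge\ \Phi\big\{\Phi^{-1}(\bar\pi)-t\sqrt{\mathcal E_\ell}\big\}-o(1).\tag{S.5}$$

*Proof of Theorem 3.1(b).* Pass to a subsequence with $L=O(\log n)$ and take $\ell=8L$. Let the noise be independent Gaussian, with variance $1$ on the first half of each $\ell$-group and $9$ on the second half. Put $V=\int g^2-(\int g)^2>0$. Then $\mathcal E_\ell\to V/5$.

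A rearranged $\ell$-group has at most two interior variance breaks. Apart from the last group, at most two of its eight $L$-groups therefore contain both variances. On such an $\ell$-group,
$$\sum_i\frac1{v_L(i)}\ge\frac59\,\ell-\frac89\cdot2L=\frac\ell3 .$$
Hence $\mathcal E_L\ge V/3-o(1)$ for every rearrangement. The assumed power and (S.5) give a worst-case size of at least
$$\Phi\big\{t\sqrt V(3^{-1/2}-5^{-1/2})-z_\alpha\big\}-o(1).$$
The leading term exceeds $\alpha$ for each $t>0$ and tends to one as $t\to\infty$. ∎

*Proof of Corollary 3.1.* For a valid test, (S.5) gives $\limsup_n\bar\pi_{n,\ell_r}\le\Phi(\sqrt{\mathcal E^{(r)}}-z_\alpha)$ for every $r$. This is the upper bound.

For attainment, let $r_n\to\infty$ so slowly that $L=r_n\lceil\log n\rceil$ satisfies $L=o(n)$ and $\mathcal E_L-\mathcal E^{(r_n)}\to0$. Then $\liminf\mathcal E_L\ge\mathcal E^*$. For fixed $r$, a rearrangement at scale $\ell_r$ is admissible. By (S.2) it changes $v_L$ by $O(1/\ell_r+\ell_r/L)=o(1)$. Theorem 3.1(a) completes the proof. ∎

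*Proof of Corollary 3.2.* Let $\Omega$ be the covariance matrix and $h=h^g$. The oracle power is $\Phi(t\sqrt{\mathcal E_{\rm or}}-z_\alpha)$, where
$$\mathcal E_{\rm or}=\min_c\,(h-c\mathbf 1)^\top\Omega^{-1}(h-c\mathbf 1).$$

Suppose $d_n=o(n/\log n)$. Choose $L$ with $L/\log n\to\infty$ and $Ld_n/n\to0$. By (S.2) and regularity,
$$\frac1n\sum_i|v_L(i)-s_i|=O(1/L+Ld_n/n)=o(1).$$
For $c=O(n^{-1/2})$, put $y=h-c\mathbf 1$ and $x_i=y_i/s_i$. Then
$$(\Omega x-y)_i=\sum_j\Omega_{ij}(x_j-x_i)+x_i\Big(\sum_j\Omega_{ij}-s_i\Big).$$
These entries are $O(n^{-1/2})$, and their absolute values sum to $O(d_nn^{-1/2})$. So $|\Omega x-y|^2=O(d_n/n)\to0$, and
$$y^\top\Omega^{-1}y=\sum_iy_i^2/s_i+o(1).$$
The minimizing values of $c$ are $O(n^{-1/2})$. Hence $\mathcal E_{\rm or}=\mathcal E_L+o(1)$, and Theorem 3.1(a) applies.

Conversely, suppose $d_n\ge cn/\log n$ along a subsequence. Use the two-valued Gaussian profile above with $\ell=2\lceil\log n\rceil$. All its rearrangements are $d_n$-regular and have $\mathcal E_{\rm or}\to5V/9$, whereas $\mathcal E_\ell\to V/5$. By (S.5), a test with oracle power is not valid. ∎

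### S.5 Proof of Theorem 3.4

We use two published inequalities for the strong mixing coefficient, which is bounded by $\beta$.

- Davydov (1968): for $1/a+1/b<1$, $|\operatorname{Cov}(U,U')|\le C\beta^{1-1/a-1/b}\|U\|_a\|U'\|_b$, where $\beta$ is the coefficient between $U$ and $U'$.
- Shao and Yu (1996, Theorem 4.1): suppose centered variables have bounded $q$th moments and mixing rate $O(k^{-\gamma})$. If $2<r<q$ and $\gamma\ge rq/\{2(q-r)\}$, a sum of $j$ consecutive terms has $\mathcal L_r$ norm $O(\sqrt j)$.

By (A1′) the second applies for some $r>4$, also after multiplying the errors by bounded constants. The first gives (S.2), since $\gamma(1-2/q)>2$.

**Sufficiency.** The proof of Lemma S.1(a) applies with $\varepsilon$ in place of $\eta$. The only change is that now
$$\operatorname{Var}(\hat v_G)\le C/K+Cm^{-\gamma(1-4/r)}.$$
Since $\kappa\le\log n$ and $m\ge\ell^*$, the convergence in (S.3) persists.

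Fix an interval $J$ and put $D_G=\sum_{i\in G\cap J}(w_i-\bar w_i)\varepsilon_i$. We show that $\sum_GD_G=o_P(\sqrt n)$.

The retained part of $D_G$ is the weight error in (S.3) times a sum of $\mathcal L_4$ norm $O(\sqrt L)$. The discarded part has second moment bounded by a constant times the expected number of discarded indices. Hence $\mathbb ED_G^2=o(L)$ uniformly in $G$.

Given the design, $D_G$ depends only on the noise in $G$ and has $\mathcal L_4$ norm $O(\kappa\sqrt L)$. Davydov's inequality for nonadjacent groups gives
$$\mathbb E\operatorname{Var}\Big(\sum_GD_G\,\Big|\,\text{design}\Big)\le3\sum_G\mathbb ED_G^2+Cn\kappa^2\sum_{d\ge1}(dL)^{-\gamma/2}=o(n).$$

It remains to bound the conditional mean. For retained $i$, the weight $w_i$ is a function of $(\varepsilon_j)_{j<i-m}$ and $(\varepsilon_j)_{j>i+m}$. Compare the joint law of these two vectors and $\varepsilon_i$ with the product of the three marginals. The triangle inequality shows that the coefficient between $\varepsilon_i$ and the pair is at most $3\beta(m)$. Therefore
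$$\Big|\mathbb E\Big(\sum_GD_G\,\Big|\,\text{design}\Big)\Big|\le Cn\kappa\,m^{-\gamma(1-1/q)}=C\sqrt n\,\kappa\,(\ell^*/m)^{\gamma(1-1/q)}.$$
This is $o(\sqrt n)$, because $\kappa\le C(L/\ell^*)^{1/32}$ and $\ell^*/m\le(\ell^*/L)^{1/2}$.

We may thus replace $w$ by $\bar w$ in $Z_n$. The blocking argument of Lemma S.2 gives the finite-dimensional limits. Here the blocks are made independent at a total variation cost of $O(n^{1/4-\gamma/2})=o(1)$. The calculation in Section S.2 then applies.

**Necessity.** Pass to a subsequence with $L=O(\ell^*)$. By adding a constant we may assume $\int g=0$. Put $p=(\ell^*)^{-\gamma}=n^{-q/\{2(q-1)\}}$.

Divide the sample into pairs of consecutive $L$-groups. On the finitely many exceptional stretches, where the alternative mean is not constant or the pair is incomplete, use independent standard Gaussian noise under both hypotheses.

On any other pair, let $h$ be the alternative mean. Let $\tau_i=1$ on its first group and $\tau_i=-1$ on its second. Given a sign $s\in\{-1,1\}$, define
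$$\sigma_i^2=5-4s\tau_i,\qquad H=\frac{4h}{5p},\qquad\nu_i=h-\frac{h\sigma_i^2}{5(1-p)}.$$
Generate the pairs independently as follows.

- *Alternative.* With probability $1-p$, the $X_i$ are independent $N(h,\sigma_i^2)$. With probability $p$, $X_i=h+\zeta H\tau_i$, where $\zeta$ is one uniform random sign.
- *Null.* With probability $1-p$, the $X_i$ are independent $N(\nu_i,\sigma_i^2)$. With probability $p$, $X_i=h-sH\tau_i$.

For each $s$, the means are exactly $h$ and $0$, respectively. Both noises are admissible, for three reasons:

- The $q$th moments are bounded, since $p|H|^q=O(p^{1-q}n^{-q/2})=O(1)$.
- Within a pair the law is within total variation distance $p$ of a product law. So $\beta(k)\le3p\le Ck^{-\gamma}$ for $k<2L$, and $\beta(k)=0$ for larger $k$.
- The Gaussian component gives (A2).

Under the alternative, $v_L(i)=(1-p)\sigma_i^2+pH^2L$. The last term is $O\{(\ell^*)^{1+\gamma}/n\}=o(1)$, because $1/\gamma<1-2/q$. Hence $\mathcal E_L\to5V/9$, uniformly in the signs.

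Now average over independent uniform signs $s$. The contaminating components have the same law under both hypotheses. Reveal which pairs are contaminated, their values, and the signs of the other pairs. This information also has the same law under both hypotheses. Conditionally on it, the hypotheses are Gaussian with a common covariance matrix. Their squared Mahalanobis distance is at most
$$\sum_i\frac{h^2\sigma_i^2}{25(1-p)^2}+o(1)=\frac{t^2V}5+o(1).$$

Apply the Neyman–Pearson lemma conditionally. Since $x\mapsto\Phi\{\Phi^{-1}(x)-d\}$ is convex, averaging gives the inequality in (S.4) with $d=t\sqrt{V/5}$. A test efficient at resolution $L$ therefore has worst-case size at least
$$\Phi\big\{t\sqrt V\big(\sqrt{5/9}-\sqrt{1/5}\big)-z_\alpha\big\}-o(1).$$
Let $t\to\infty$. ∎

### S.6 Proof of Theorem 4.1

Put $N=\Delta^{-2}$. Let $\sum^{k}$ denote summation over $k^*<i\le k$ or over $k<i\le k^*$, whichever is nonempty. By (A3), for $k\in D$,
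$$\Lambda(k)-\Lambda(k^*)=-\{1+o_P(1)\}\operatorname{sgn}(k-k^*)\,\Delta\sum\nolimits^{k}w_i\varepsilon_i-\{1+o_P(1)\}\frac{\Delta^2}2\sum\nolimits^{k}w_i.\tag{S.6}$$
The $o_P(1)$ terms are uniform in $k$. Lemma S.1 applies on $D$ with $\vartheta_n=|\Delta|$.

Let $c>0$ be a lower bound for $\bar w_i$. Fix $M\ge1$, and consider the points $k\in D$ on one side of $k^*$ with
$$2^rMN<|k-k^*|\le2^{r+1}MN,\qquad r\ge0.$$
By Lemma S.1(c), all of them satisfy $\sum^kw_i\ge c2^rMN/2$, except with probability $L/(2^rMN)$. By Lemma S.1(b), (S.1) and Chebyshev's inequality, all of them satisfy $|\Delta\sum^kw_i\varepsilon_i|\le c2^rM/16$, except with probability $C/(2^rM)$.

Sum these probabilities over $r$ and both sides. With probability at least $1-C/M-o(1)$,
$$\Lambda(k)-\Lambda(k^*)\le-cM/8\qquad\text{for all }k\in D\text{ with }|k-k^*|>MN.\tag{S.7}$$
This shows that $\tilde k-k^*$ and $\operatorname{diam}\hat C$ are $O_P(N)$.

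On $|k-k^*|\le MN$, apply Lemma S.2 to (S.6) along a subsequence on which the clock converges. Indexed by $x=\Delta^2\{I(k)-I(k^*)\}$, the process $\Lambda(k)-\Lambda(k^*)$ converges on compact sets to $W(x)-|x|/2$. This limit does not depend on the subsequence and has a unique maximizer almost surely. Together with (S.7), this gives the limit law of $\tilde k$ and
$$\Lambda(\tilde k)-\Lambda(k^*)\Rightarrow\sup_{x\in\mathbb R}\{W(x)-|x|/2\}.$$
The suprema over the two half lines are independent standard exponential variables. The limit therefore has distribution function $(1-e^{-y})^2$, which equals $1-\alpha$ at $y=-\log(1-\sqrt{1-\alpha})$. ∎
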